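# Exact Message Passing from Stale Histories: Depth-Independent Guarantees at Near-Optimal Staleness

Claude

*Autonomous unpublished manuscript*

## Abstract

GNNAutoScale (GAS) replaces out-of-batch neighbors by historical embeddings. Its error bound for Lipschitz networks grows exponentially with depth, and its expressiveness theorem relies on discontinuous layers and unbounded rescaling. We remove both limitations. On any graph with $n$ nodes, every Lipschitz message-passing network with sum aggregation can be extended by $d\ge2$ bounded channels so that its approximation error is exactly zero. This holds for every depth, maximum degree and choice of mini-batches. The extension keeps the original embeddings and recovers all Weisfeiler–Lehman colors. With $O(\log n)$ channels, it tolerates constant staleness. In general, for Lipschitz constants $k_1,k_2$ above a polylogarithmic threshold, it tolerates staleness

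$$\epsilon_*=\min\{n^{-1/d},\;k_1k_2\,n^{-2/d}\}$$

up to a factor polylogarithmic in $1/\epsilon_*$. Up to such a factor, no network of width $d$ that recovers the colors can do better.

## 1 Introduction

Training a graph neural network (GNN) on mini-batches is expensive because the receptive field of a batch grows quickly with depth. GAS (Fey et al., 2021) avoids this cost by reading stored embeddings for neighbors outside the batch. These *histories* are stale, so one needs to know what their use does to the output.

Fey et al. give two guarantees. Their Theorem 2 bounds the output error of an $L$-layer network by

$$\sum_{\ell=1}^{L-1}\epsilon^{(\ell)}\,\big(k_1k_2|\mathcal N(v)|\big)^{L-\ell},\tag{1}$$

where $\epsilon^{(\ell)}$ is the staleness and $k_1,k_2$ are the Lipschitz constants of the message and update functions. Their Theorem 5 states that some network recovers the Weisfeiler–Lehman (WL) colors despite stale histories.

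These guarantees concern different networks. The first requires Lipschitz layers, and it certifies a small error only for staleness exponentially small in $L$. The second rounds with a discontinuous Voronoi map and then enlarges the embeddings until their distances exceed the staleness. Enlarging embeddings also enlarges their drift during training, so staleness should be measured at a fixed scale.

Here, we ask how much staleness a network can absorb when its width, embedding norms and Lipschitz constants are all prescribed. We obtain three results.

1. We replace (1) by the exact worst-case error for each graph, partition and node (Proposition 1). Exponential growth is unavoidable if the network is left unchanged.
2. We show that a few extra channels reduce the error to zero, below a staleness threshold that depends on neither depth nor degree (Theorem 4). The resulting network is both Lipschitz and WL-expressive.
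3. We prove that this threshold is optimal for WL-expressive networks, up to polylogarithmic factors (Theorem 5).

Like the expressiveness theorem of Fey et al., our construction depends on the graph and is an existence result. We do not claim that training finds it.

## 2 Message Passing with Historical Embeddings

**Background.** Let $\mathcal G=(\mathcal V,\mathcal E)$ be a graph with at most $n$ nodes, where $n\ge2$, with adjacency matrix $A$ and features $x_v$. All norms are Euclidean, and $\mathbb B^d$ is the closed unit ball of $\mathbb R^d$. A set is *$s$-separated* if its distinct points have distance at least $s$. We assume that the set of features is $1$-separated. This holds for one-hot features, and for any features after rescaling.

A network computes $h_v^{(0)}=x_v$ and

$$h_v^{(\ell)}=\mathrm{Update}^{(\ell)}\Big(h_v^{(\ell-1)},\sum_{w\in\mathcal N(v)}\mathrm{Msg}^{(\ell)}\big(h_w^{(\ell-1)}\big)\Big),\qquad 1\le\ell\le L.\tag{2}$$

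Following the proofs of Fey et al., we call it a *$(k_1,k_2)$-network* if each message function is $k_1$-Lipschitz and

$$\|\mathrm{Update}^{(\ell)}(a,b)-\mathrm{Update}^{(\ell)}(a',b')\|\le k_2\big(\|a-a'\|+\|b-b'\|\big).$$

It is *normalized of width $d$* if its messages lie in $\mathbb R^d$ and $h_v^{(\ell)}\in\mathbb B^d$ for all $\ell\ge1$.

The WL colors are $c_v^{(0)}=x_v$ and $c_v^{(\ell)}=\big(c_v^{(\ell-1)},\{\!\{c_w^{(\ell-1)}:w\in\mathcal N(v)\}\!\}\big)$. By induction, equal colors imply equal embeddings. A network has *margin $s$* if $c_u^{(\ell)}\ne c_v^{(\ell)}$ implies $\|h_u^{(\ell)}-h_v^{(\ell)}\|\ge s$ for all $1\le\ell\le L$.

**Historical Embeddings.** Fix a partition of $\mathcal V$ into batches. GAS computes estimates $\tilde h_v^{(\ell)}$ by (2), except that for $\ell\ge2$ each neighbor $w$ outside the batch of $v$ contributes its history $\bar h_w^{(\ell-1)}$ in place of $\tilde h_w^{(\ell-1)}$. Input features are always exact. The histories are *$\epsilon$-stale* if

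$$\|\bar h_v^{(\ell)}-\tilde h_v^{(\ell)}\|\le\epsilon\qquad\text{for all }v\text{ and }1\le\ell<L.$$

A network is *$\epsilon$-expressive* if a single map $\phi$ satisfies $\phi(\tilde h_v^{(L)})=c_v^{(L)}$ for all nodes and all $\epsilon$-stale histories.

Throughout, we write

$$K=k_1k_2,\qquad \epsilon_*=\min\{n^{-1/d},Kn^{-2/d}\},\qquad t=t_0+\frac{\log_2n}{d}.$$

Here $t_0$, and later $C_0$ and $n_0$, are sufficiently large absolute constants. Note that $t\le t_0+\log_2(1/\epsilon_*)$, and that $t$ is bounded once $d\ge\log n$. We have not optimized the powers of $t$.

## 3 Exactness and Expressiveness under Staleness

We first determine what Lipschitz continuity alone implies. All proofs are given in the appendix.

**Proposition 1.** *Let $b_v$ be the number of neighbors of $v$ outside its batch. If the staleness in layer $\ell$ is at most $\epsilon^{(\ell)}$, then every $(k_1,k_2)$-network satisfies*

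$$\|\tilde h_v^{(L)}-h_v^{(L)}\|\le\sum_{\ell=1}^{L-1}\epsilon^{(\ell)}\,k_1k_2^{L-\ell}\,\big[(I+k_1A)^{L-1-\ell}\,b\big]_v .$$

*For every graph and partition, some network and histories attain equality at all nodes.*

The error is governed by walks that end by crossing between batches. This also corrects (1), which involves only the degree of $v$ and, read literally, fails at a leaf of a star.

Since Proposition 1 is attained, a better guarantee requires changing the network. It suffices to run a second network alongside it whose embeddings identify the colors.

**Lemma 2.** *Let $g_v^{(\ell)}$ and $z_v^{(\ell)}$ be the exact embeddings of two $(k_1,k_2)$-networks, the second of which has margin $s>0$. There is a $(2k_1,2k_2)$-network with exact embeddings $h_v^{(\ell)}=(g_v^{(\ell)},z_v^{(\ell)})$, $\ell\ge1$, such that $\tilde h_v^{(\ell)}=h_v^{(\ell)}$ for every partition and all $(s/4)$-stale histories. Its message dimension is the sum of the two original ones.*

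Lemma 2 is a Lipschitz version of the Voronoi rounding of Fey et al. The real difficulty is to maintain a margin in a bounded region of small dimension. Sums of well-separated vectors can nearly coincide, a Lipschitz layer can undo only part of this loss, and the loss may then compound over the layers. The next theorem shows that this can be avoided.

**Theorem 3.** *For every graph with at most $n$ nodes and every $L$, there is a normalized $(k_1,k_2)$-network of width $d$ with margin*

- *(a) $s=4t^{-15}\epsilon_*$, if $d\ge2$ and $k_1,k_2\ge t^6$;*
- *(b) $s=1$, if $d\ge C_0\log n$ and $k_1,k_2\ge2$.*

Part (b) is a short application of the Johnson–Lindenstrauss lemma. Part (a) uses random functions that fluctuate at all relevant scales. Many neighbors make close pairs more likely, but they also increase the variance of a sum. For $d\ge2$, the second effect compensates for the first, which removes the dependence on degree. Each pair of nodes is split by WL at most once, and we pay for it only in that round, which removes the dependence on depth.

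Together, Lemma 2 and Theorem 3 give our main result.

**Theorem 4.** *Let $g_v^{(\ell)}$ be the exact embeddings of any $L$-layer $(k_1,k_2)$-network on a graph with at most $n$ nodes. Suppose that either*

- *(a) $d\ge2$, $\;k_1,k_2\ge t^6$ and $\epsilon\le t^{-15}\epsilon_*$, or*
- *(b) $d\ge C_0\log n$, $\;k_1,k_2\ge2$ and $\epsilon\le1/4$.*

*Then there is a $(2k_1,2k_2)$-network with $d$ additional channels and exact embeddings $h_v^{(\ell)}=(g_v^{(\ell)},z_v^{(\ell)})$, where $z_v^{(\ell)}\in\mathbb B^d$, such that*

$$\|\tilde h_v^{(\ell)}-h_v^{(\ell)}\|=0\qquad\text{for all }v\text{ and }1\le\ell\le L,$$

*for every partition and all $\epsilon$-stale histories. Moreover, $\tilde h_v^{(\ell)}$ determines $c_v^{(\ell)}$.*

The conditions on $k_1,k_2$ exclude no Lipschitz network, since Lipschitz bounds can always be increased. If the original network has no channels, we obtain an $\epsilon$-expressive normalized network of width $d$.

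The term $n^{-1/d}$ in $\epsilon_*$ is the limit for packing $n$ colors into a ball. The term $Kn^{-2/d}$ comes from near-collisions among sums of messages. Both are necessary.

**Theorem 5.** *Let $n\ge n_0$, $d\ge2$ and $2\le L\le\sqrt n$. There is a graph with at most $n$ nodes, partitioned into two batches, on which every $\epsilon$-expressive normalized $(k_1,k_2)$-network of width $d$ and depth $L$ with $K\ge1$ satisfies $\epsilon\le t^3\epsilon_*$.*

Let $\epsilon_{\rm opt}$ be the supremum of all $\epsilon$ for which every partitioned graph with at most $n$ nodes admits an $\epsilon$-expressive normalized $(k_1,k_2)$-network of width $d$ and depth $L$.

**Corollary 6.** *For $n\ge n_0$, $d\ge2$, $2\le L\le\sqrt n$ and $k_1,k_2\ge2t^6$,*

$$t^{-16}\epsilon_*\le\epsilon_{\rm opt}\le t^3\epsilon_*.$$

At fixed width and with polylogarithmic Lipschitz constants in this range, the tolerable staleness is therefore $n^{-2/d+o(1)}$, the square of the packing limit. It grows linearly with $K$ until it reaches that limit at $K\approx n^{1/d}$.

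## 4 Related Work

Historical embeddings go back to Chen et al. (2018), and the closest work to ours is that of Fey et al. (2021). Among later analyses, Chai et al. (2022) reuse (1) for distributed training, and Xue et al. (2024) bound the error by products of layerwise Lipschitz constants. GraphFM (Yu et al., 2022) reduces staleness by momentum. LMC (Shi et al., 2023) compensates for discarded messages and proves convergence of training. These methods control the error by keeping the staleness small, whereas Theorem 4 gives zero error at a prescribed staleness.

On the side of expressiveness, Xu et al. (2019) and Morris et al. (2019) relate GNNs to the WL test, and Aamand et al. (2022) simulate it with messages of $O(\log n)$ bits. Davidson and Dym (2025) show that the separation quality of standard randomly initialized sum networks deteriorates with depth. They and Sverdlov et al. (2024) obtain lower Lipschitz bounds by using sorting-based aggregation. Those results concern continuous feature domains, while we fix a finite graph and keep the sum. Zhang et al. (2026) certify robustness to structural noise in terms of a given margin, and observe that margins shrink with depth. We know of no earlier result that determines the achievable margin in terms of width and Lipschitz constants.

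Several of our tools have earlier sources. The tuple count in Lemma 8 adapts Feige's (2000) argument for bandwidth. Lemma 7 is related to volume-respecting embeddings (Feige, 2000; Rao, 1999) and to local nondeterminism of Gaussian fields (Pitt, 1978). Negative moments of distances are a familiar tool for random flows (Baxendale and Stroock, 1988). Lemma 9 is a Euclidean analogue of the random constructions for sum-distinguishing labelings by Bollobás and Pikhurko (2005) and Axenovich et al. (2021).

## 5 Conclusion and Future Work

The exponential error growth of GAS is attained by some networks, but every Lipschitz network of the form (2) has an extension that avoids it. The staleness that an expressive network can tolerate is determined, up to polylogarithmic factors, by the graph size, the width and the product $k_1k_2$.

We leave open the case $d=1$, and whether the condition $k_1,k_2\ge t^6$ can be replaced by a constant. The bound involving $Kn^{-2/d}$ in Theorem 5 assumes that messages are no wider than embeddings, and it uses a worst-case partition. Wider messages or well-chosen batches may do better. It also remains to be seen whether such correcting channels can be learned.

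# Appendix

## A Proofs

We use two classical results.

- **Kirszbraun (1934).** A Lipschitz map from a subset of a Euclidean space to a Euclidean space extends to the whole space with the same constant.
- **Johnson and Lindenstrauss (1984).** Given at most $n^2$ vectors in $\mathbb R^n$ and $d\ge C_0\log n$, there is a linear map $T:\mathbb R^n\to\mathbb R^d$ with $\frac34\|a\|\le\|Ta\|\le\|a\|$ for each given vector $a$.

The letter $C$ denotes absolute constants that do not depend on $t_0$. We absorb them using $t\ge t_0$.

### A.1 Proof of Proposition 1

Put $e_v^{(\ell)}=\|\tilde h_v^{(\ell)}-h_v^{(\ell)}\|$, so that $e^{(1)}=0$. An in-batch neighbor $w$ supplies a vector with error $e_w^{(\ell)}$. Any other neighbor supplies one with error at most $e_w^{(\ell)}+\epsilon^{(\ell)}$. Hence, entrywise,

$$e^{(\ell+1)}\le k_2(I+k_1A)\,e^{(\ell)}+k_1k_2\,\epsilon^{(\ell)}b.$$

Iterating gives the bound. For equality, let the first layer output the scalar $0$. In later layers, take $\mathrm{Msg}(h)=k_1h$ and $\mathrm{Update}(h,m)=k_2(h+m)$, and set $\bar h_v^{(\ell)}=\tilde h_v^{(\ell)}+\epsilon^{(\ell)}$. Every step is then an equality. ∎

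To see that (1) needs correction, take a star with $\Delta\ge2$ leaves whose center forms its own batch. Use the same first layer and histories, with $L=3$, $\epsilon^{(\ell)}=\epsilon$, $\mathrm{Msg}(h)=h$ and $\mathrm{Update}(h,m)=m$. The error at a leaf is $(\Delta+1)\epsilon$, while (1) equals $2\epsilon$.

### A.2 Proof of Lemma 2

Run the two networks side by side. The combined updates have constant at most $\sqrt2k_2$. The first combined message function is $\sqrt2k_1$-Lipschitz. The later ones act on separate blocks of coordinates and are $k_1$-Lipschitz.

For $\ell\ge1$, the set $W_\ell=\{(g_v^{(\ell)},z_v^{(\ell)}):v\in\mathcal V\}$ is $s$-separated, because distinct elements belong to distinct colors. Let $\pi_\ell$ map the closed ball of radius $s/4$ around each element to its center. Balls whose centers have distance $D\ge s$ are at least $D-s/2\ge D/2$ apart. So $\pi_\ell$ is $2$-Lipschitz, and we extend it by Kirszbraun's theorem. Precompose the message function of layer $\ell+1$ with $\pi_\ell$. This yields a $(2k_1,2k_2)$-network with the same exact embeddings.

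The first layer of GAS is exact. If layer $\ell$ is exact at all nodes, then $\pi_\ell(\bar h_w^{(\ell)})=h_w^{(\ell)}$ for every $w$. All messages and all own states entering layer $\ell+1$ are then exact, and so is its output. ∎

### A.3 Proof of Theorem 3(b)

Number the colors of each round by integers in $\{1,\dots,n\}$. Let $a_v^{(\ell)}\in\mathbb Z^n$ count the round-$\ell$ colors among the neighbors of $v$. Choose a Johnson–Lindenstrauss map $T_\ell$ for the unit vectors $e_i$, their pairwise differences, and the pairwise differences of the $a_v^{(\ell)}$.

For $\ell\ge1$, set $z_v^{(\ell)}=T_\ell e_{c_v^{(\ell)}}\in\mathbb B^d$. Distinct colors then have distance between $\frac34\sqrt2>1$ and $\sqrt2$. The first message function sends $x_v$ to $T_0e_{c_v^{(0)}}$ and is $\sqrt2$-Lipschitz. The later ones are the identity.

With $z_v^{(0)}=x_v$, the input of update $\ell$ at $v$ is $(z_v^{(\ell-1)},T_{\ell-1}a_v^{(\ell-1)})$. These inputs are at least $3/4$ apart for distinct round-$\ell$ colors. Mapping them to $z_v^{(\ell)}$ is therefore Lipschitz with constant $4\sqrt2/3<2$. Kirszbraun's theorem extends all the maps. ∎

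### A.4 Two Random Lipschitz Maps

Let $d\ge2$, and put

$$p=d(1-1/t)\ge1,\qquad\tau=2^{-3t},\qquad\rho(x,x')=\min\{1,\|x-x'\|\}.$$

Since $1/p-1/d=1/(d(t-1))$ and $n\le2^{d(t-1)}$,

$$m^{1/p}\le2m^{1/d}\qquad(1\le m\le n).\tag{3}$$

Let $\xi\sim N(0,I_d/d)$. For all $u\in\mathbb R^d$ and $r>0$,

$$\Pr(\|\xi-u\|\le r)\le(2r)^d,\qquad \mathbb E\|\xi\|^{-p}\le(2t)^p,\qquad\Pr(\|\xi\|>3\sqrt t)\le\frac1{4n^2}.\tag{4}$$

For the first bound, the density is at most $(d/2\pi)^{d/2}$ and $\mathbb B^d$ has volume at most $(2\pi e/d)^{d/2}$. Integrating the first bound gives $\mathbb E\|\xi\|^{-p}\le2^pd/(d-p)=2^pt$. The third follows from the Gaussian concentration inequality $\Pr(\|\xi\|>1+r)\le e^{-dr^2/2}$ with $r=2\sqrt t$.

**Lemma 7.** *Let $X\subset\mathbb R^D$ be $\tau$-separated with $|X|\le n$. Put $\mu_m=1$ if $D\le4$, and $\mu_m=m^{1/4}$ otherwise. There is a random map $F:X\to\mathbb R^d$ with the following properties.*

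1. *With probability at least $3/4$, $F$ is $t^2$-Lipschitz and $\max_x\|F(x)\|\le t$.*
2. *Let $x_1,\dots,x_m\in X$ be distinct, and let $r_i=\min_{j\ne i}\rho(x_i,x_j)$, with $r_1=1$ if $m=1$. For real $a_i$, the sum $\sum_ia_iF(x_i)$ is distributed as $\sigma\xi$, where $\sigma^2\ge\mu_m^{-2}\sum_ia_i^2r_i^2$.*
3. *Given $F(x_1),\dots,F(x_{m-1})$, the vector $F(x_m)$ is distributed as a translate of $\sigma\xi$, where $\sigma\ge r_m/\mu_m$.*

*Proof.* Fix a smooth function $\varphi$ on $\mathbb R^4$, supported in the open ball of radius $1/2$, with $\|\varphi\|_{L^2}=1$. For $u\in\mathbb R^4$, define

$$\psi_j(u)=2^j\varphi\big(2^j(\cdot-u)\big)\in L^2(\mathbb R^4),\qquad 0\le j\le J=\lceil3t\rceil.$$

Then $\|\psi_j(u)\|=2^{-j}$, and $\psi_j$ is $\|\nabla\varphi\|_{L^2}$-Lipschitz. The supports of $\psi_j(u)$ and $\psi_j(u')$ are disjoint if $\|u-u'\|\ge2^{-j}$.

If $D\le4$, let $\Theta:\mathbb R^D\to\mathbb R^4$ be the inclusion. Otherwise let $\Theta$ have independent $N(0,1/4)$ entries. In both cases, $\mathbb E\|\Theta x\|^2=\|x\|^2$. Define a map into a Hilbert direct sum by

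$$\Phi(x)=12\,\big(\tau e_x,\ \psi_0(\Theta x),\dots,\psi_J(\Theta x)\big).$$

Here the $e_x$ are orthonormal. Each remaining component is regarded as a function of $\Theta$, with squared norm $\mathbb E_\Theta\|\cdot\|_{L^2}^2$. Thus $\Phi$ is deterministic, $\|\Phi(x)\|\le24$, and $\Phi$ is $C\sqrt t$-Lipschitz on $X$. We claim that

$$\Big\|\sum_ia_i\Phi(x_i)\Big\|^2\ge\mu_m^{-2}\sum_ia_i^2r_i^2.\tag{5}$$

Put $b_i=r_i/(4\mu_m)$. If $b_i\le\tau$, then the coordinate $e_{x_i}$ contributes at least $144a_i^2b_i^2$ to the left side.

Otherwise, choose $j\le J$ with $b_i/2<2^{-j}\le b_i$. With probability at least $1/2$, the point $\Theta x_i$ has distance at least $b_i$ from all other $\Theta x_{i'}$. This is certain if $D\le4$. If $D>4$, the first bound of (4) in dimension four shows that it fails with probability at most $m(2\mu_m)^{-4}=1/16$. On this event, the support of $\psi_j(\Theta x_i)$ meets no other support at level $j$. Integrating over that support contributes at least $144\cdot\frac12a_i^2\,4^{-j}\ge18a_i^2b_i^2$.

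The contributions of different indices come from different components or from disjoint supports, so they add. Each is at least $16a_i^2b_i^2=a_i^2r_i^2/\mu_m^2$, which proves (5).

Let $\Gamma$ be a linear map from the span of $\Phi(X)$ to $\mathbb R^d$ with independent $N(0,1/d)$ entries in orthonormal bases. Set $F=\Gamma\Phi$. Since $\Gamma w$ is distributed as $\|w\|\xi$, property 2 is (5). Property 1 follows from the last bound of (4), applied to the at most $n^2$ vectors $\Phi(x)$ and $\Phi(x)-\Phi(x')$.

For property 3, note that the restrictions of $\Gamma$ to orthogonal subspaces are independent. Hence $\sigma$ is the distance from $\Phi(x_m)$ to the span of $\Phi(x_1),\dots,\Phi(x_{m-1})$. By (5) with $a_m=1$, this is at least $r_m/\mu_m$. ∎

The next lemma maps a sparse set into the unit ball. Its separation guarantee holds for every outcome, so repeated use requires no union bound over layers.

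**Lemma 8.** *Let $Y\subset\mathbb R^D$, $|Y|\le n$ and $\tau\le\delta\le1$. Suppose that*

$$\sum_{y'\in Y\setminus\{y\}}\rho(y,y')^{-d}\le\delta^{-d}\qquad\text{for all }y\in Y.\tag{6}$$

*Then there is a random $1$-Lipschitz map $P:Y\to\mathbb B^d$ such that, for all $y\ne y'$,*

$$\|P(y)-P(y')\|\ge\delta t^{-5}\ \text{ always},\qquad\mathbb E\|P(y)-P(y')\|^{-p}\le\big(t^5/\rho(y,y')\big)^p.$$

*Proof.* By (6), $Y$ is $\delta$-separated, so Lemma 7 provides a map $F$ on $Y$. Put $\kappa=\lceil t\rceil$ and $\omega=\delta/t$. Call a tuple $(y_0,\dots,y_\kappa)$ of distinct points *crowded* if $\|F(y_i)-F(y_0)\|\le\omega$ for all $i$. Reveal its images in order. By property 3 and (4), it is crowded with probability at most

$$\prod_{i=1}^{\kappa}\left(\frac{2\omega(\kappa+1)^{1/4}}{\min_{j<i}\rho(y_i,y_j)}\right)^d.$$

For fixed $y_0,\dots,y_{i-1}$, condition (6) gives

$$\sum_{y_i}\big(\min_{j<i}\rho(y_i,y_j)\big)^{-d}\le\kappa\delta^{-d}\le(\sqrt\kappa/\delta)^d.$$

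Summing over $y_\kappa,\dots,y_0$ in turn, the expected number of crowded tuples is at most

$$n\big(2(\kappa+1)^{3/4}/t\big)^{d\kappa}\le n2^{-dt}\le1/4.$$

So with probability at least $1/2$, no tuple is crowded and property 1 holds. Condition on this event.

Put $\eta=\omega/\kappa$ and process $Y$ in a fixed order. Let $F'(y)$ be the first of the $\kappa$ candidates $F(y)+j\eta e_1$, $0\le j<\kappa$, that has distance at least $\eta/2$ from all earlier values of $F'$. An earlier point $y'$ excludes at most one candidate, and only if $\|F(y)-F(y')\|\le\omega$. There are at most $\kappa-1$ such points, so a candidate remains.

The map $F'$ is $(t^2+1)$-Lipschitz and bounded by $t+1$. Hence $P=F'/(2t^2)$ is $1$-Lipschitz and takes values in $\mathbb B^d$. Distinct points have images at distance at least $\eta/(4t^2)\ge\delta t^{-5}$. Finally,

$$\|F(y)-F(y')\|\le\|F'(y)-F'(y')\|+(\kappa-1)\eta\le4\kappa t^2\|P(y)-P(y')\|.$$

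Before conditioning, $F(y)-F(y')$ is distributed as $\sigma\xi$ with $\sigma\ge\rho(y,y')$, by property 2. Conditioning at most doubles the expectation of a nonnegative variable. By (4), the required moment is at most $2(8\kappa t^3/\rho(y,y'))^p\le(t^5/\rho(y,y'))^p$. ∎

### A.5 Proof of Theorem 3(a)

Set

$$\delta=4t^{-10}\epsilon_*,\qquad s=\delta t^{-5},\qquad Q=2t^{5p},\qquad\beta=\frac{Kn^{-2/d}}{8t^9}.$$

Since $\epsilon_*\ge n^{-2/d}\ge2^{-2t}$, we have $\tau\le s\le\delta\le1$. Call an unordered pair of nodes *fresh in round $\ell$* if their colors agree in round $\ell-1$ and differ in round $\ell$. Each pair is fresh in at most one round.

We build the layers at random, starting from $z_v^{(0)}=x_v$, and allow the construction to abort. Let $\Omega_\ell$ be the event that layers $1,\dots,\ell$ have been built. We write $\mathbb E[\,\cdot\,;\Omega]$ for the integral over an event $\Omega$. We maintain that, whenever $c_u^{(\ell)}\ne c_v^{(\ell)}$,

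$$\|z_u^{(\ell)}-z_v^{(\ell)}\|\ge s\ \text{ on }\Omega_\ell,\qquad\mathbb E\big[\|z_u^{(\ell)}-z_v^{(\ell)}\|^{-p};\Omega_\ell\big]\le Q.\tag{7}$$

Both statements hold for $\ell=0$, where $\Omega_0$ is the whole probability space.

**Step 1: messages.** On $\Omega_{\ell-1}$, apply Lemma 7 to $X=\{z_v^{(\ell-1)}:v\in\mathcal V\}$. Draw $F$ conditioned on property 1, and put

$$M=F/t^2,\qquad S_v=\sum_{w\in\mathcal N(v)}M(z_w^{(\ell-1)}),\qquad y_v^{(\ell)}=\big(k_2z_v^{(\ell-1)},\,KS_v\big).$$

The map $M$ is $1$-Lipschitz, and $y_v^{(\ell)}$ depends on $v$ only through $c_v^{(\ell)}$.

Let $\{u,v\}$ be fresh in round $\ell$. Then $S_u-S_v=\sum_{i=1}^ma_iM(z_{w_i}^{(\ell-1)})$, where $1\le m\le n$, the $a_i$ are nonzero integers, and the nodes $w_i$ have distinct colors in round $\ell-1$. These data depend only on the graph. Define $r_i$ for the points $z_{w_i}^{(\ell-1)}$ as in Lemma 7. Given the earlier layers, property 2, (4) and Jensen's inequality bound the expectation of $\|S_u-S_v\|^{-p}$ by

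$$\frac43(2t^3\mu_m)^p\Big(\sum_ir_i^2\Big)^{-p/2}\le\frac43\big(2t^3\mu_mm^{-1/2}\big)^p\,\frac1m\sum_ir_i^{-p}.$$

The factor $4/3$ accounts for the conditioning.

If $\ell=1$, then all $r_i=1$, and this is at most $t^{4p}$. If $\ell\ge2$, then (7) gives $\mathbb E[r_i^{-p};\Omega_{\ell-1}]\le1+(m-1)Q\le mQ$. In this case $X\subset\mathbb R^d$, and (3) gives

$$\mu_mm^{1/p-1/2}\le2\mu_mm^{1/d-1/2}\le2.$$

The last inequality uses $\mu_m=1$ for $2\le d\le4$, and $1/4+1/d\le1/2$ for $d>4$. In all cases,

$$\mathbb E\big[\|y_u^{(\ell)}-y_v^{(\ell)}\|^{-p};\Omega_{\ell-1}\big]\le K^{-p}t^{4p}Q=2(t^9/K)^p\qquad\text{for fresh }\{u,v\}.\tag{8}$$

**Step 2: the abort rule.** Let $Z_\ell$ be the sum of $\|y_u^{(\ell)}-y_v^{(\ell)}\|^{-p}$ over all pairs that are fresh in round $\ell$, with $Z_\ell=0$ outside $\Omega_{\ell-1}$. We abort if $Z_\ell>\beta^{-p}$.

Suppose that we do not abort. Then the points of $Y=\{y_v^{(\ell)}:v\in\mathcal V\}$ correspond bijectively to the colors of round $\ell$. Group them by their first component. Two points of one group come from a fresh pair, so their distance is at least $\beta$. As $d\ge p$, it follows that

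$$\sum_{\{y,y'\}\text{ within a group}}\big(\beta/\|y-y'\|\big)^d\le\beta^pZ_\ell\le1,\tag{9}$$

where the sum runs over all groups.

**Step 3: $Y$ satisfies (6).** Fix $y\in Y$. In each group, choose a point nearest to $y$ as its representative. In its own group, this is $y$ itself. We split the sum in (6) into three parts.

- Points at distance at least $1$ from $y$ contribute at most $n$.
- A point $y'$ that differs from its representative $y^*$ satisfies $\|y'-y^*\|\le2\|y'-y\|$. By (9), the points of this kind at distance below $1$ contribute at most $(2/\beta)^d$.
- It remains to consider representatives of other groups at distance below $1$. For $\ell=1$ there are none. For $\ell\ge2$, let $k_2z$ be the first component of $y$, and let $R_i$ be the distance from $z$ to the $i$-th nearest other point of $X$. Since $X\subset\mathbb R^d$ is $s$-separated, comparing volumes gives $i+1\le(3R_i/s)^d$. Using $\ln n\le dt\le(2\sqrt t)^d$, these representatives contribute at most
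$$\sum_i(k_2R_i)^{-d}\le\Big(\frac3{k_2s}\Big)^d\ln n\le\Big(\frac{6\sqrt t}{k_2s}\Big)^d.$$

We have

$$n^{1/d}\le\frac1{\epsilon_*},\qquad\frac2\beta\le\frac{16t^9}{\epsilon_*},\qquad\frac{6\sqrt t}{k_2s}\le\frac6{\sqrt t\,\delta}.$$

Each of these is at most $1/(2\delta)$. The sum in (6) is therefore at most $3(2\delta)^{-d}\le\delta^{-d}$.

**Step 4: updates.** Draw $P$ from Lemma 8 and set $z_v^{(\ell)}=P(y_v^{(\ell)})$. The first part of (7) follows at once. For the second, Lemma 8 gives

$$\mathbb E\big[\|z_u^{(\ell)}-z_v^{(\ell)}\|^{-p};\Omega_\ell\big]\le t^{5p}\Big(1+\mathbb E\big[\|y_u^{(\ell)}-y_v^{(\ell)}\|^{-p};\Omega_{\ell-1}\big]\Big).$$

If the pair is fresh, the last expectation is at most $1$ by (8), since $K\ge t^{12}$. Otherwise the colors already differed in round $\ell-1$, and (7) bounds the expectation by $k_2^{-p}Q\le1$. This proves (7) for round $\ell$.

**Step 5: the construction succeeds.** There are at most $n^2/2$ fresh pairs over all rounds. By (8) and (3),

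$$\mathbb E\sum_{\ell=1}^LZ_\ell\le n^2(t^9/K)^p\le(4n^{2/d}t^9/K)^p=(2\beta)^{-p}\le\tfrac12\beta^{-p}.$$

By Markov's inequality, we abort with probability at most $1/2$, whatever the value of $L$. Fix a successful outcome. In each layer, extend $M$ and $P$ by Kirszbraun's theorem, and define

$$\mathrm{Msg}^{(\ell)}=k_1M,\qquad\mathrm{Update}^{(\ell)}(a,b)=P(k_2a,k_2b).$$

This is a normalized $(k_1,k_2)$-network of width $d$ with embeddings $z_v^{(\ell)}$. By (7), it has margin $s$. ∎

### A.6 Proof of Theorem 4

Apply Lemma 2 to the given network and the network of Theorem 3. In both cases $\epsilon\le s/4$, so the error is zero. Since the margin is positive, $z_v^{(\ell)}$ determines $c_v^{(\ell)}$. ∎

### A.7 Proofs of Theorem 5 and Corollary 6

Assume first that $2\le d\le\frac14\log_2n$, and put

$$q=2^d\le n^{1/4},\qquad\Delta=\Big\lceil\frac{2\log_2n}d\Big\rceil+1\le2t,\qquad R=\Big\lfloor\frac n{4q}\Big\rfloor\ge\frac n{8q}.$$

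**Lemma 9.** *For $n\ge n_0$, there is a set $\mathcal A\subset\mathbb Z_q^\Delta$ of size $R$ with the following property. For any vectors $\zeta_{ij}\in\mathbb B^d$, indexed by $1\le i\le\Delta$ and $j\in\mathbb Z_q$, there are distinct $a,a'\in\mathcal A$ with*

$$\Big\|\sum_i\zeta_{i,a_i}-\sum_i\zeta_{i,a_i'}\Big\|\le t^3n^{-2/d}.$$

*Proof.* Let $N=\lfloor R^2/(32\Delta q\ln n)\rfloor$ and $\gamma=3N^{-1/d}$. For large $n$, we have $1\le N\le n^2$ and $N\ge n^2/(2^{12}q^3\Delta\ln n)$. Since $\Delta\ln n\le2dt^2$ and $d\ge2$, this gives $\gamma\le Ctn^{-2/d}$.

The ball $\mathbb B^d$ contains a $\gamma$-net of at most $N$ points. This is the usual volume bound if $\gamma\le1$, and otherwise the origin suffices. Fix a map $\nu$ that rounds to a nearest net point. Each choice of the $\zeta_{ij}$ sorts the $T=q^\Delta\ge2N$ tuples into at most $N$ classes, according to the value of

$$\nu\Big(\frac1\Delta\sum_i\nu(\zeta_{i,a_i})\Big).$$

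At most $N^{\Delta q}\le n^{2\Delta q}$ such partitions occur. Two tuples in one class have sums at distance at most $4\gamma\Delta\le t^3n^{-2/d}$.

Choose $\mathcal A$ uniformly among the sets of size $R$, and fix one partition. If $R>N$, two elements always share a class. Otherwise, Maclaurin's inequality shows that at most $\binom NR(T/N)^R$ sets meet each class at most once. The probability of drawing such a set is at most

$$\prod_{i<R}\frac{1-i/N}{1-i/T}\le\prod_{i<R}\Big(1-\frac iN+\frac iT\Big)\le\exp\Big(-\frac{R(R-1)}{4N}\Big)\le n^{-4\Delta q}.$$

A union bound over the partitions completes the proof. ∎

**The graph.** Let $\mathcal A'$ be the closure of $\mathcal A$ under adding $(1,\dots,1)$, so that $|\mathcal A'|\le qR\le n/4$.

For each pair $(i,j)$, take a path with $L-2$ edges from a *source* to a *hub*. The two coincide if $L=2$. Give the source the one-hot feature $e_{ij}$. For each $a\in\mathcal A'$, add a node $u_a$ adjacent to the hubs $(i,a_i)$, $1\le i\le\Delta$, and a leaf $w_a$ adjacent to $u_a$. All nodes other than sources have feature $0$.

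For large $n$, the graph has at most $n/2+\Delta qL\le n$ nodes. The leaves $w_a$ form one batch, and the remaining nodes form the other.

**Colors.** The round-$\ell$ color of a node determines which features occur within distance $\ell$. Each hub has exactly one source, its own, within distance $L-2$. So the hubs have pairwise distinct colors in round $L-2$. Consequently, the $u_a$ have distinct colors in round $L-1$, and the $w_a$ have distinct colors in round $L$.

**Embeddings.** By shift invariance, each hub is adjacent to exactly $|\mathcal A'|/q$ of the nodes $u_a$. If all features were zero, induction would show that in each layer all $u_a$ have the same embedding, as do all $w_a$, and all path nodes at a given position.

The sources have distance at least $L-1$ from every $u_a$ and at least $L$ from every $w_a$. Hence, with the actual features, the $u_a$ still share one exact embedding in layer $L-2$, and the $w_a$ share one in layer $L-1$.

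**Separation.** We claim that every $\epsilon$-expressive network satisfies

$$\|h_{u_a}^{(L-1)}-h_{u_{a'}}^{(L-1)}\|>2\epsilon\qquad(a\ne a').\tag{10}$$

Otherwise, set the layer-$(L-1)$ histories of $u_a$ and $u_{a'}$ to the midpoint of these two embeddings, and keep all other histories exact. These histories are $\epsilon$-stale. In layer $L$, the leaves $w_a$ and $w_{a'}$ have the same own state and receive the same message. Their outputs agree although their colors differ, which is a contradiction.

**The two bounds.** By (10), $\mathbb B^d$ contains $R\ge2$ points at pairwise distance above $2\epsilon$. Thus $\epsilon<1$, and comparing volumes gives $R\epsilon^d\le2^d$. Therefore

$$\epsilon\le2(8q/n)^{1/d}\le12\,n^{-1/d}.$$

Next, let $m_{ij}$ be the exact message that hub $(i,j)$ sends in layer $L-1$. The hub embeddings in layer $L-2$ have norm at most $1$, so $\zeta_{ij}=(m_{ij}-m_{1,0})/(2k_1)$ lies in $\mathbb B^d$. The $u_a$ share their own state, and they receive equal messages from their leaves. For the pair given by Lemma 9, we obtain

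$$2\epsilon<\|h_{u_a}^{(L-1)}-h_{u_{a'}}^{(L-1)}\|\le2K\Big\|\sum_i\zeta_{i,a_i}-\sum_i\zeta_{i,a_i'}\Big\|\le2Kt^3n^{-2/d}.$$

Together, the two bounds give $\epsilon\le t^3\epsilon_*$.

Finally, if $d>\frac14\log_2n$, use the graph constructed for width two. Inequality (10) holds at every width and gives $\epsilon<1$. Since $\epsilon_*\ge n^{-2/d}\ge2^{-8}$, we again have $\epsilon\le t^3\epsilon_*$. This proves Theorem 5. ∎

**Proof of Corollary 6.** The upper bound is Theorem 5. For the lower bound, apply Theorem 4(a) with constants $k_1/2$ and $k_2/2$ to the network with no channels. Halving both constants decreases $\epsilon_*$ by a factor of at most $4\le t$. ∎
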